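# CANONICAL POLICIES FOR UNIFORMLY ERGODIC MARKOV CONTROL PROCESSES: A SHORT PROOF BY MONOTONE VANISHING DISCOUNT

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short proof of the main theorem of Hernández-Lerma and Vega-Amaya (1998). The setting is a Markov control process on Borel spaces with compact action sets, setwise continuous transitions, a weighted bound on the costs, a drift condition, and geometric ergodicity uniform over the stationary policies. After an explicit correction, the discounted value is an infimum of power series with nonnegative coefficients. It is therefore monotone in the discount factor, and its limit yields a solution of the average cost optimality equation at every state. It follows that canonical policies exist and that, for a stationary policy, average optimality, F-strong average optimality and being canonical almost everywhere are equivalent. Terminal costs are required to have finite weighted norm. An example shows that neither this requirement nor "almost everywhere" can be dropped. We also recover the results on bias and overtaking optimality among stationary policies.

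*Key words and phrases*: Markov control processes, average cost, canonical policies, vanishing discount, bias optimality.

**1. Introduction.** Undiscounted control problems admit many notions of optimality, and the usual tool for comparing them is the *average cost optimality equation* (ACOE). Hernández-Lerma and Vega-Amaya (1998), hereafter [HV], made such a comparison on Borel spaces under continuity, compactness and uniform ergodicity hypotheses. Their central result, Theorem 3.5, asserts that the ACOE has a solution, and identifies the average optimal stationary policies with the *canonical* policies of Yushkevich (1973) and with the *strong average optimal* policies of Flynn (1980). Their Theorems 4.9 and 4.12, on more selective criteria, rest on it.

The difficulty lies in solving the ACOE. The vanishing discount method provides a bounded family of relative value functions, but no evident reason for it to converge. Gordienko and Hernández-Lerma (1995) obtain from it an optimality *inequality*, and the equation under further hypotheses. [HV] start from that inequality and compare it with a Poisson equation, which gives equality almost everywhere for an invariant measure. The textbook treatment in Hernández-Lerma and Lasserre (1999), Chapter 10, also begins with the inequality, and reaches the equation through policy iteration and irreducibility. Guo and Zhu (2006) work with two opposite inequalities instead. The contraction argument of Vega-Amaya (2003) is direct, but needs a minorization condition that [HV] do not assume. Yu (2020) reviews this literature.

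The purpose of this paper is to show that, under the hypotheses of [HV], the suitably normalized discounted values simply converge. In the notation introduced below, the reason is the identity

$$
v_\alpha-\frac{\varrho^*}{1-\alpha}+\frac{MV}{1-\alpha\gamma}
=\inf_{f\in\mathbf F}\ \sum_{t=0}^\infty \alpha^t\big[\,Q_f^tC_f-\varrho^*+M\gamma^tV\,\big]. \tag{1}
$$

The ergodicity hypothesis makes every bracket nonnegative, so (1) is nondecreasing in $\alpha$. Its limit gives the ACOE at every state. We need no optimality inequality, extraction of subsequences, Poisson equation, policy iteration, minorization or irreducibility. Beyond elementary integration, the tools are Banach's fixed point theorem, Dini's theorem and measurable selection.

Monotonicity in the discount factor is familiar for costs of one sign, the setting of Strauch (1966). For finite models, the convergence of $v_\alpha-\varrho^*/(1-\alpha)$ goes back to Blackwell (1962). We have not found in the literature the use of the ergodic error bound as a correction that produces monotonicity, and this is the new step. The remaining arguments are standard or adapted from [HV], and are included in full.

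Section 2 contains the model and the hypotheses. Section 3 states the main theorem, and Section 4 its consequences for the more selective criteria. The proofs are in Section 5. Section 6 gives an example, and Section 7 some closing remarks.

REMARK 1.1. Two conventions of [HV] are made explicit here. First, [HV, Remark 2.9(a)] identifies functions that agree almost everywhere for the invariant measure of the policy under consideration. The assertion that average optimal policies are canonical has to be read in this sense. Second, the terminal cost in a canonical triplet must have finite weighted norm, as it does in the proofs of [HV]. Without either convention the equivalence in their Theorem 3.5(b) is false (Section 6). Our existence statements involve no exceptional set.

**2. Preliminaries.** Let $(\mathbf X,\mathbf A,\{\mathbf A(x)\},Q,C)$ be a Markov control model. Thus $\mathbf X$ and $\mathbf A$ are Borel spaces, the action sets $\mathbf A(x)\subset \mathbf A$ are nonempty, and $\mathbf K:=\{(x,a):a\in\mathbf A(x)\}$ is Borel. The transition law $Q$ is a stochastic kernel on $\mathbf X$ given $\mathbf K$, and the cost $C:\mathbf K\to\mathbb R$ is (Borel) measurable.

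We write $\Pi$ for the set of all randomized, history-dependent policies, and $E_x^\pi$ for the expectation under $\pi\in\Pi$ with initial state $x$. The set $\mathbf F$ of *stationary policies* consists of the measurable maps $f:\mathbf X\to\mathbf A$ with $f(x)\in\mathbf A(x)$ for all $x$. Put

$$Qu(x,a):=\int u(y)\,Q(dy\,|\,x,a),\qquad Q_fu(x):=Qu(x,f(x)),\qquad C_f(x):=C(x,f(x)).$$

Fix a measurable function $V\ge1$ on $\mathbf X$. Let $L$ be the Banach space of measurable functions $u$ with $\|u\|:=\sup_x|u(x)|/V(x)<\infty$, and for $u\in L$ let

$$Tu(x):=\inf_{a\in\mathbf A(x)}\,[C(x,a)+Qu(x,a)]. \tag{2}$$

ASSUMPTION 2.1. For each state $x$:

(a) $\mathbf A(x)$ is compact;

(b) $C(x,\cdot)$ is lower semicontinuous (l.s.c.), and $|C(x,\cdot)|\le V(x)$;

(c) $Qu(x,\cdot)$ is finite and continuous if $u$ is bounded and measurable, and also if $u=V$.

ASSUMPTION 2.2. (a) For each $f\in\mathbf F$ there are constants $B_f<1$ and $b_f<\infty$ with $Q_fV\le B_fV+b_f$.

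(b) There are constants $M<\infty$ and $\gamma\in(0,1)$ such that each $Q_f$, $f\in\mathbf F$, has an invariant probability measure $\mu_f$ with $\mu_f(V)<\infty$ and

$$|Q_f^tu(x)-\mu_f(u)|\le \|u\|\,M\gamma^tV(x)\qquad(u\in L,\ x\in\mathbf X,\ t\ge0). \tag{3}$$

These conditions are contained in the hypotheses of [HV]. Assumption 2.1 is their Assumption 2.4, and Assumption 2.2(a) is a weakening of their Assumption 2.5(a). Assumption 2.2(b) is their Assumption 2.8, written out together with the estimate to which it refers. We do not use their petite sets, irreducibility measure or local compactness.

Define

$$J(f):=\mu_f(C_f),\qquad \varrho^*:=\inf_{f\in\mathbf F}J(f). \tag{4}$$

REMARK 2.3. (a) By (3) with $t=0$, we have $|J(f)|\le(1+M)V(x)$ for all $f$ and $x$. Hence $\varrho^*$ is finite.

(b) By (3) and bounded convergence, $\mu_f$ is the only invariant probability measure of $Q_f$. If $g\in\mathbf F$ agrees with $f$ $\mu_f$-a.e., then $\mu_f$ is invariant for $Q_g$ too. Therefore

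$$g=f\ \ \mu_f\text{-a.e.}\quad\Longrightarrow\quad \mu_g=\mu_f\ \text{ and }\ J(g)=J(f). \tag{5}$$

We use the following *selection theorem* [Himmelberg, Parthasarathy and Van Vleck (1976), Rieder (1978)]. If $\mathbf K$ is Borel with nonempty compact sections $\mathbf A(x)$, and $\varphi:\mathbf K\to\mathbb R$ is measurable and l.s.c. in $a$, then some $f\in\mathbf F$ satisfies $\varphi(x,f(x))=\min_{a\in\mathbf A(x)}\varphi(x,a)$ for all $x$.

The next proposition collects the routine properties of the model.

PROPOSITION 2.4. *Under Assumptions 2.1 and 2.2(a):*

(a) *There are constants $B\in(0,1)$ and $b>0$ with $QV(x,a)\le BV(x)+b$ on $\mathbf K$. Consequently,*

$$E_x^\pi V(x_n)\le V(x)+b/(1-B)\qquad(\pi\in\Pi,\ x\in\mathbf X,\ n\ge0). \tag{6}$$

(b) *If $u\in L$, then $Qu(x,\cdot)$ is continuous for each $x$, $Tu\in L$, and $Tu=C_f+Q_fu$ for some $f\in\mathbf F$.*

(c) *If $u_k\in L$, $\sup_k\|u_k\|<\infty$ and $u_k\to u$ pointwise, then $Tu_k\to Tu$ pointwise.*

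**3. Average cost criteria.** For $\pi\in\Pi$ and a terminal cost $u\in L$, let

$$J_n(\pi,x,u):=E_x^\pi\Big[\sum_{t=0}^{n-1}C(x_t,a_t)+u(x_n)\Big],\qquad J_n^*(x,u):=\inf_{\pi\in\Pi}J_n(\pi,x,u).$$

These are finite by (6). When $u=0$ we write $J_n(\pi,x)$ and $J_n^*(x)$. The *average cost* (AC) and its value function are

$$J(\pi,x):=\limsup_{n\to\infty}J_n(\pi,x)/n,\qquad J^*(x):=\inf_{\pi\in\Pi}J(\pi,x).$$

For $f\in\mathbf F$, (3) shows that

$$\lim_{n\to\infty}\,[J_n(f,x)-nJ(f)]=\sum_{t=0}^\infty\,[Q_f^tC_f(x)-J(f)]=:h_f(x). \tag{7}$$

In particular $J(f,x)=J(f)$ for all $x$. The function $h_f\in L$ is the *bias* of $f$, and termwise integration gives $\mu_f(h_f)=0$.

DEFINITION 3.1. (a) A policy $\pi$ is *AC-optimal* if $J(\pi,\cdot)=J^*$.

(b) It is *F-strong average optimal* if $[J_n(\pi,x)-J_n^*(x)]/n\to0$ for all $x$.

(c) Let $\varrho:\mathbf X\to\mathbb R$, $u\in L$ and $f\in\mathbf F$. We call $(\varrho,u,f)$ a *canonical triplet*, and $f$ a *canonical policy*, if

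$$J_n(f,x,u)=J_n^*(x,u)=n\varrho(x)+u(x)\qquad(x\in\mathbf X,\ n\ge0). \tag{8}$$

The following is Theorem 3.5 of [HV], with the conventions of Remark 1.1 written into the statement.

THEOREM 3.2. *Let Assumptions 2.1 and 2.2 hold.*

(a) *There exist $h\in L$ and $f^*\in\mathbf F$ that satisfy the ACOE*

$$\varrho^*+h(x)=Th(x)=C_{f^*}(x)+Q_{f^*}h(x)\qquad\text{for every }x\in\mathbf X. \tag{9}$$

*Equivalently, $(\varrho^*,h,f^*)$ is a canonical triplet. Moreover, $J(f^*,x)=J^*(x)=\varrho^*$ for all $x$.*

(b) *For $f\in\mathbf F$ the following are equivalent:*

- (i) *$f$ is AC-optimal;*
- (ii) *$f$ agrees $\mu_f$-a.e. with a canonical policy;*
- (iii) *$f$ is F-strong average optimal.*

REMARK 3.3. The proof also identifies $h$. For $0<\alpha<1$ let $v_\alpha:=\inf_{f\in\mathbf F}\sum_{t\ge0}\alpha^tQ_f^tC_f$ be the discounted value. Then we may take

$$h(x)=\lim_{\alpha\uparrow1}\Big[v_\alpha(x)-\frac{\varrho^*}{1-\alpha}\Big], \tag{10}$$

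and this function satisfies $\|h\|\le M/(1-\gamma)$.

**4. More selective criteria.** For $f\in\mathbf F$, the criterion of Dutta (1991) and the *opportunity cost* of Flynn (1980) are, respectively,

$$D(f,x):=\limsup_{n\to\infty}\,[J_n(f,x)-nJ^*(x)],\qquad \mathrm{OC}(f,x):=\limsup_{n\to\infty}\,[J_n(f,x)-J_n^*(x)].$$

DEFINITION 4.1. A policy $f\in\mathbf F$ is

(a) *D-strong average optimal in* $\mathbf F$ if $D(f,\cdot)\le D(g,\cdot)$ for all $g\in\mathbf F$;

(b) *bias-optimal* if $J(f)=\varrho^*$ and $h_f\le h_g$ for all $g\in\mathbf F$ with $J(g)=\varrho^*$;

(c) *overtaking optimal in* $\mathbf F$ if $\limsup_n[J_n(f,x)-J_n(g,x)]\le0$ for all $g\in\mathbf F$ and $x\in\mathbf X$;

(d) *OC-optimal in* $\mathbf F$ if $\mathrm{OC}(f,\cdot)\le\mathrm{OC}(g,\cdot)$ for all $g\in\mathbf F$.

The two parts of the next result are Theorems 4.9 and 4.12 of [HV].

THEOREM 4.2. *Let Assumptions 2.1 and 2.2 hold.*

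(a) *Some canonical policy $f^\circ$ is D-strong average optimal in $\mathbf F$. The function $D(f^\circ,\cdot)$ is the only $u\in L$ with $\varrho^*+u=Tu$ and $\mu_{f^\circ}(u)=0$.*

(b) *The four properties in Definition 4.1 are equivalent, and a policy that has them has finite opportunity cost at every state.*

**5. Proofs**

*Proof of Proposition 2.4.* (a) The selection theorem, applied to $-QV$, gives $g\in\mathbf F$ with $QV(x,a)\le Q_gV(x)$ on $\mathbf K$. Now use Assumption 2.2(a) for $g$, enlarging the constants if necessary. Iteration gives (6).

(b) A nonnegative $w\in L$ is an increasing limit of bounded measurable functions, so $Qw(x,\cdot)$ is l.s.c. Take $w=\|u\|V\pm u$. Since $QV(x,\cdot)$ is continuous, both $Qu(x,\cdot)$ and $-Qu(x,\cdot)$ are l.s.c., which proves continuity. The selection theorem now provides $f$, and $Tu=C_f+Q_fu$ belongs to $L$ by (a).

(c) The functions $w_k:=\sup_{j\ge k}|u_j-u|$ belong to $L$ and decrease to $0$. Fix $x$. By (b) and dominated convergence, the $Qw_k(x,\cdot)$ are continuous functions on the compact set $\mathbf A(x)$ that decrease to $0$. By Dini's theorem,

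$$|Tu_k(x)-Tu(x)|\le\max_{a\in\mathbf A(x)}Qw_k(x,a)\to0.\qquad\blacksquare$$

We next recall the discounted optimality equation, with its usual proof.

LEMMA 5.1. *Under Assumptions 2.1 and 2.2, for $0<\alpha<1$ the function $u_\alpha:=v_\alpha-\varrho^*/(1-\alpha)$ belongs to $L$ and satisfies*

$$\varrho^*+u_\alpha=T(\alpha u_\alpha). \tag{11}$$

*Proof.* Choose $k>0$ with $\alpha(1+b/k)<1$, and put $W:=V+k$. Then $QW\le(1+b/k)W$. Hence $u\mapsto T(\alpha u)-\varrho^*$ is a contraction of $L$ for the equivalent norm $\sup|u|/W$. Its fixed point $u$ satisfies $u\le C_f-\varrho^*+\alpha Q_fu$ for every $f\in\mathbf F$, with equality for some $f$. Iterate this relation, noting that $\alpha^nQ_f^nu\to0$ by (3). The result is $u=\min_{f}\sum_t\alpha^t(Q_f^tC_f-\varrho^*)=u_\alpha$. ∎

*Proof of Theorem 3.2.* (a) *The optimality equation.* Summing two geometric series gives (1), that is,

$$u_\alpha+\frac{MV}{1-\alpha\gamma}=\inf_{f\in\mathbf F}\sum_{t=0}^\infty\alpha^t r_{f,t},\qquad r_{f,t}:=Q_f^tC_f-\varrho^*+M\gamma^tV.$$

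Since $\|C_f\|\le1$, (3) and (4) give

$$0\le J(f)-\varrho^*\le r_{f,t}\le J(f)-\varrho^*+2M\gamma^tV.$$

By the lower bound, $u_\alpha+MV/(1-\alpha\gamma)$ is nonnegative and nondecreasing in $\alpha$. By the upper bound, it is at most

$$\inf_{f\in\mathbf F}\frac{J(f)-\varrho^*}{1-\alpha}+\frac{2MV}{1-\alpha\gamma}=\frac{2MV}{1-\alpha\gamma}.$$

Thus $\|u_\alpha\|\le M/(1-\gamma)$, and $u_\alpha$ converges pointwise, as $\alpha\uparrow1$, to some $h\in L$. This proves (10). Letting $\alpha\uparrow1$ in (11) and using Proposition 2.4(c), we get $\varrho^*+h=Th$. Proposition 2.4(b) supplies $f^*$, and (9) is proved.

*Verification.* Consider the discrepancy function of Mandl (1974),

$$\Phi(x,a):=C(x,a)+Qh(x,a)-h(x)-\varrho^*,\qquad \Phi_f(x):=\Phi(x,f(x)).$$

Equation (9) says that $\Phi\ge0$ and $\Phi_{f^*}\equiv0$. Since $E_x^\pi h(x_{t+1})=E_x^\pi Qh(x_t,a_t)$, telescoping gives

$$J_n(\pi,x,h)=n\varrho^*+h(x)+\sum_{t=0}^{n-1}E_x^\pi\Phi(x_t,a_t)\qquad(\pi\in\Pi). \tag{12}$$

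Hence $(\varrho^*,h,f)$ is a canonical triplet whenever $\Phi_f\equiv0$, and in particular for $f=f^*$. Conversely, $J_1^*(\cdot,h)=Th$, so (8) with $n=1$ is (9).

By (6), a terminal cost $u\in L$ changes $J_n(\pi,x)$ by an amount that is bounded uniformly in $n$ and $\pi$. As $J_n^*(x,h)=n\varrho^*+h(x)$, it follows that

$$\sup_n|J_n^*(x,u)-n\varrho^*|<\infty\qquad(x\in\mathbf X,\ u\in L). \tag{13}$$

Taking $u=0$ shows that $\liminf_nJ_n(\pi,x)/n\ge\varrho^*$ for every $\pi\in\Pi$. On the other hand, the invariance of $\mu_f$ gives

$$\mu_f(\Phi_f)=J(f)-\varrho^*\qquad(f\in\mathbf F). \tag{14}$$

So $J(f^*)=\varrho^*$, and therefore $J(f^*,\cdot)=J^*=\varrho^*$.

(b) We show that each statement is equivalent to $J(f)=\varrho^*$. For (i) this follows from (a). For (iii) it follows from (7) and (13), which give $[J_n(f,x)-J_n^*(x)]/n\to J(f)-\varrho^*$.

If $J(f)=\varrho^*$, then $\Phi_f=0$ $\mu_f$-a.e. by (14). Define

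$$\hat f:=f\ \text{ on }\{\Phi_f=0\},\qquad \hat f:=f^*\ \text{ elsewhere}. \tag{15}$$

Then $\Phi_{\hat f}\equiv0$, so $\hat f$ is canonical and (ii) holds.

Conversely, let $(\varrho,u,g)$ be a canonical triplet with $g=f$ $\mu_f$-a.e. Divide $J_n(g,x,u)=J_n^*(x,u)$ by $n$ and let $n\to\infty$. By (6), (7) and (13) we obtain $J(g)=\varrho^*$, and then $J(f)=\varrho^*$ by (5). ∎

REMARK 5.2. If $f\in\mathbf F$ is AC-optimal, then $\mu_f(Q_f^t\Phi_f)=0$ for all $t$, by (14). By (12), the triplet $(\varrho^*,h,f)$ itself then satisfies (8) for $\mu_f$-almost every $x$ and all $n$. If $\mu_f$ charges every state, $f$ is canonical without qualification.

The existence argument below uses the reduction to a second control model that [HV] take from Nowak (1992); compare Veinott (1966).

*Proof of Theorem 4.2.* By (7) and $J^*=\varrho^*$,

$$D(f,\cdot)=h_f\ \text{ if }J(f)=\varrho^*,\qquad D(f,\cdot)=+\infty\ \text{ otherwise}. \tag{16}$$

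(a) The sets $\mathbf A^*(x):=\{a\in\mathbf A(x):\Phi(x,a)=0\}$ are nonempty and have a Borel graph. They are compact because $\Phi(x,\cdot)$ is l.s.c. and nonnegative. The model with these action sets, transition law $Q$ and cost $-h(x)/(1+\|h\|)$ inherits Assumptions 2.1 and 2.2. Its stationary policies form the set $\mathbf F^*:=\{f\in\mathbf F:\Phi_f\equiv0\}$. Theorem 3.2(a), applied to this model, gives $f^\circ\in\mathbf F^*$ that maximizes $\mu_f(h)$ over $\mathbf F^*$. In the original model, $f^\circ$ is canonical and $J(f^\circ)=\varrho^*$.

Suppose $J(f)=\varrho^*$. By (12), $J_n(f,\cdot)-n\varrho^*\ge h-Q_f^nh$, with equality if $f\in\mathbf F^*$. Let $n\to\infty$, and apply (5) to the policy $\hat f\in\mathbf F^*$ of (15):

$$h_f\ \ge\ h-\mu_f(h)\ =\ h-\mu_{\hat f}(h)\ \ge\ h-\mu_{f^\circ}(h)\ =\ h_{f^\circ}.$$

By (16), $f^\circ$ is D-strong average optimal in $\mathbf F$. Also, $D(f^\circ,\cdot)=h-\mu_{f^\circ}(h)$ solves the ACOE and has $\mu_{f^\circ}$-integral zero.

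For uniqueness, let $u\in L$ and $g\in\mathbf F$ satisfy $\varrho^*+u=Tu=C_g+Q_gu$. It suffices to show that $d:=h-u$ is constant. Comparing the two equations gives $Q_{f^*}d\le d\le Q_gd$. Iterating each inequality and using (3), we get

$$m:=\mu_{f^*}(d)\ \le\ d\ \le\ \mu_g(d)=:m'\qquad\text{on }\mathbf X.$$

Hence $d=m$ $\mu_{f^*}$-a.e. and $d=m'$ $\mu_g$-a.e. Suppose $m<m'$. The policy equal to $f^*$ on $\{d=m\}$ and to $g$ elsewhere then agrees with $f^*$ $\mu_{f^*}$-a.e. and with $g$ $\mu_g$-a.e. By (5), $\mu_{f^*}=\mu_g$, so $m=m'$, a contradiction. Thus $d$ is constant.

(b) Properties (a) and (b) of Definition 4.1 are equivalent by (16).

By (7), $J_n(f,x)-J_n(g,x)$ tends to $+\infty$, to $h_f(x)-h_g(x)$, or to $-\infty$, according as $J(f)$ is greater than, equal to, or less than $J(g)$. Hence (c) is equivalent to (b).

Finally, $J_n(f,x)-n\varrho^*$ converges in $(-\infty,+\infty]$, so

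$$\mathrm{OC}(f,x)=D(f,x)-\liminf_{n\to\infty}\,[J_n^*(x)-n\varrho^*].$$

The last term does not depend on $f$, and it is finite by (13). Hence (d) is equivalent to (a), and the minimal opportunity cost is finite. ∎

**6. An example.** We show that both conventions in Remark 1.1 are needed. Let $\mathbf X=\{0,1,2,\dots\}$, with $\mathbf A(0)=\mathbf A(1)=\{0,1\}$ and $\mathbf A(x)=\{0\}$ for $x\ge2$. Let $C(x,a)=a$ and $V\equiv1$. From state $0$, action $a$ leads to state $a$. From a state $x\ge1$, whatever the action, the process moves to $0$ or to $x+1$, each with probability $1/2$.

Under every stationary policy and from every initial state, the process is at $0$ with probability at least $1/4$ at each time $t\ge2$. So each chain is $\delta_0$-irreducible and aperiodic, $\mathbf X$ is a small set, and Doeblin's theorem gives (3) with constants independent of the policy. All the hypotheses of [HV] hold. Clearly $\varrho^*=0$.

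*An AC-optimal policy need not be canonical at every state.* Let $f(1)=1$ and $f(x)=0$ otherwise. Then $\mu_f=\delta_0$ and $J(f)=0$, so $f$ is AC-optimal. But the two actions at state $1$ have the same transition law. Hence $J_1(f,1,u)=J_1^*(1,u)+1$ for every terminal cost $u$, and (8) fails.

*Terminal costs outside $L$ must be excluded.* Let $g(0)=1$ and $g(x)=0$ otherwise. The mean return time to $0$ is $3$, so $J(g)=1/3$ and $g$ is not AC-optimal. Put $u(0)=0$ and $u(x)=-2^{x-1}$ for $x\ge1$. Direct substitution gives $u=Tu=C_g+Q_gu$. Only finitely many states can be reached in $n$ steps, so the computation in (12) remains valid. It shows that $(0,u,g)$ satisfies (8).

**7. Concluding remarks.** Under Assumptions 2.1 and 2.2, the ACOE is the pointwise limit of the discounted optimality equations, and the convergence follows from the signs of the coefficients in (1). The argument gives no rate in (10), and it does not address the convergence of value iteration, a question raised in [HV]. Theorem 4.2 compares stationary policies only. As explained in [HV, Remark 4.13], an extension to all policies requires additional hypotheses.

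### References

- D. Blackwell (1962), *Discrete dynamic programming*, Ann. Math. Statist. 33, 719–726.
- P. K. Dutta (1991), *What do discounted optima converge to? A theory of discount rate asymptotics in economic models*, J. Econom. Theory 55, 64–94.
- J. Flynn (1980), *On optimality criteria for dynamic programs with long finite horizons*, J. Math. Anal. Appl. 76, 202–208.
- E. Gordienko and O. Hernández-Lerma (1995), *Average cost Markov control processes with weighted norms: existence of canonical policies*, Appl. Math. (Warsaw) 23, 199–218.
- X. Guo and Q. Zhu (2006), *Average optimality for Markov decision processes in Borel spaces: a new condition and approach*, J. Appl. Probab. 43, 318–334.
- O. Hernández-Lerma and J. B. Lasserre (1999), *Further Topics on Discrete-Time Markov Control Processes*, Springer, New York.
- [HV] O. Hernández-Lerma and O. Vega-Amaya (1998), *Infinite-horizon Markov control processes with undiscounted cost criteria: from average to overtaking optimality*, Appl. Math. (Warsaw) 25, 153–178.
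- C. J. Himmelberg, T. Parthasarathy and F. S. Van Vleck (1976), *Optimal plans for dynamic programming problems*, Math. Oper. Res. 1, 390–394.
- P. Mandl (1974), *Estimation and control in Markov chains*, Adv. Appl. Probab. 6, 40–60.
- A. S. Nowak (1992), *Stationary overtaking optimal strategies in Markov decision processes with general state space*, preprint, Technical Univ. of Wrocław.
- U. Rieder (1978), *Measurable selection theorems for optimization problems*, Manuscripta Math. 24, 115–131.
- R. E. Strauch (1966), *Negative dynamic programming*, Ann. Math. Statist. 37, 871–890.
- O. Vega-Amaya (2003), *The average cost optimality equation: a fixed point approach*, Bol. Soc. Mat. Mexicana (3) 9, 185–195.
- A. F. Veinott, Jr. (1966), *On finding optimal policies in discrete dynamic programming with no discounting*, Ann. Math. Statist. 37, 1284–1294.
- H. Yu (2020), *Average cost optimality inequality for Markov decision processes with Borel spaces and universally measurable policies*, arXiv:2001.01357.
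- A. A. Yushkevich (1973), *On a class of strategies in general Markov decision models*, Theory Probab. Appl. 18, 777–779.
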